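# Size-constrained graph partitioning polytope: the strength of inequalities with few node classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the partitions of $n$ nodes into parts with sizes between $F_L\ge2$ and $F_U$. Apart from the cycle inequalities, every family of facets that Özsoy and Labbé give for the corresponding polytope distinguishes at most three classes of nodes. We ask how much can be gained from *all* valid inequalities with at most $t\ge3$ classes, together with the cycle inequalities. For the maximization of non-negative weights, we show that the worst-case integrality ratio is at least
$$\min\{F_U,\ \sqrt{n/F_U},\ (n/t)^{2/3}\}$$
up to a polylogarithmic factor. For $F_U\le\sqrt n$ we prove an upper bound that matches it up to such a factor. In this range, therefore, $\sqrt n$ classes improve the worst-case ratio only polylogarithmically over three. We prove corresponding bounds for a generalization of the 2-star inequalities.

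Özsoy and Labbé [12] give facet conditions for the 2-partition, general clique, cycle and 2-star inequalities on the size-constrained graph partitioning polytope $\mathcal P^{lu}$. Their list suggests two continuations. One may replace the one or two node sets that define an inequality by more sets, with arbitrary coefficients within and between them. Or one may replace the two centers of a 2-star by more centers. This paper bounds what these continuations can achieve together, and shows that the bound is tight up to logarithmic factors when $F_U\le\sqrt n$.

Section 1 states the result and relates it to earlier work. Section 2 constructs the fractional point behind the lower bound. Sections 3 and 4 prove the upper bounds, the last of them by means of a new family of valid inequalities.

## 1 The $t$-class and $r$-star inequalities

Let $(V,E)$ be the complete graph on $n$ nodes and let $2\le F_L\le F_U\le n$. An *sc-partition* is a partition of $V$ whose part sizes lie in $[F_L,F_U]$. Its characteristic vector has $w_{uv}=1$ if $u$ and $v$ share a part, and $w_{uv}=0$ otherwise. The convex hull of these vectors is $\mathcal P^{lu}$, which we assume to be non-empty. When $F_L=F_U=n/k$, it is the $k$-way equi-partition polytope $\mathcal P^{k\text{-way}}(n,k)$.

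We write $E(S)$ for the edges inside $S$, $\delta(u)$ for the edges at $u$, and $w(S,T)$ for the sum of $w$ over the edges between disjoint sets $S$ and $T$. Throughout, $3\le t\le n$, $2\le r\le n$ and $\ell=\ln n$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We call $g^Tw\le h$

- a *$t$-class inequality* if $V$ can be split into at most $t$ classes so that permuting nodes within classes does not change $g$;
- an *$r$-star inequality* if there is a set of at most $r$ nodes such that permuting the other nodes does not change $g$.

The 2-partition inequalities of Grötschel and Wakabayashi [11] have three classes. The lower general clique inequalities of Chopra and Rao [5] have two. So do the upper general clique and 2-star inequalities of [12], and the bounds on $w_{uv}$ and $w(\delta(u))$. Every inequality supported on at most $r$ nodes is an $r$-star inequality.

Let $\mathcal R(t,r)$ be the set of points that satisfy all $t$-class inequalities, all $r$-star inequalities and all cycle inequalities $w(E_C)\le|V_C|-2$ that are valid for $\mathcal P^{lu}$. The *ratio* of a relaxation $\mathcal R$ is
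$$\Gamma(\mathcal R)=\sup_{c\ge0,\ c\ne0}\ \frac{\sup\{c^Tw:w\in\mathcal R\}}{\max\{c^Tw:w\in\mathcal P^{lu}\}}.$$

Comparing families of inequalities by a worst-case ratio goes back to Goemans [10]. Dey, Molinaro and Wang [6] study the closure under all sparse valid inequalities. Charikar, Makarychev and Makarychev [3] study related trade-offs for metrics whose small subsets embed in $\ell_1$. Grouping nodes into classes is familiar from the collapsing and node-splitting operations for cut polyhedra [7].

The closest gap constructions that we know concern the densest $k$-subgraph problem. Feige and Seltser [9] use random graphs to obtain a gap of about $n^{1/3}$ for a semidefinite relaxation, and [1, 4] use them for Sherali–Adams relaxations. We borrow from these works the idea of perturbing a uniform point along a random graph. Their relaxations are given by explicit constraints. Here the point must satisfy every valid inequality with the given symmetry, whatever its support and coefficients.

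**Theorem 1.1.** *Let*
$$D=\min\left\{F_U,\ \sqrt{n/F_U},\ (n/t)^{2/3},\ n/r\right\}.$$

1. *For all $F_L$ and $F_U$ as above, $\Gamma(\mathcal R(t,r))=\Omega(D/\ell^{7/2})$, even for 0-1 weights.*
2. *If $F_U\le\sqrt n$, then $\Gamma(\mathcal R(t,r))=O(D\,\ell^{7/2})$.*

For $F_U>\sqrt n$ we also prove upper bounds (Theorems 3.1 and 4.1), but in general they do not match part 1.

Let $\mathcal R_0$ be defined by the bounds $0\le w\le1$, the size inequalities $w(\delta(u))\le F_U-1$, and the 2-partition inequalities with a single node on one side:
$$w(s,T)-w(E(T))\le1\qquad\text{for } s\in V,\ T\subseteq V-s.\tag{1.1}$$
Since $\min\{F_U,\sqrt{n/F_U}\}\le n^{1/3}$, Theorems 1.1 and 3.1 give the following.

**Corollary 1.1.** *Suppose that $F_U\le\sqrt n$, $t\le\sqrt n$ and $r\le n^{2/3}$. Then $\Gamma(\mathcal R_0)=O(\ell^{7/2})\,\Gamma(\mathcal R(t,r))$.*

Taking $F_L=F_U=n^{1/3}$ and $r=2$ in Theorem 1.1 gives a consequence for equi-partitions.

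**Corollary 1.2.** *Fix $0<\varepsilon<1/3$, and let $n=F^3$ and $k=F^2$ with $F$ sufficiently large. Every linear relaxation of $\mathcal P^{k\text{-way}}(n,k)$ in the variables $w$ with ratio at most $n^{1/3-\varepsilon}$ contains an inequality that needs $\Omega(n^{1/2+3\varepsilon/2}/\ell^{21/4})$ classes. The exponent of $n$ is best possible.*

We need two simple lemmas. For a partition $\mathcal C$ of the nodes, let $w_{\mathcal C}$ be the average of $w$ over all permutations that preserve each class.

**Lemma 1.1.** *If $w_{\mathcal C}\in\mathcal P^{lu}$, then $w$ satisfies every valid inequality $g^Tw\le h$ with $g=g_{\mathcal C}$.*

*Proof.* We have $g^Tw=g_{\mathcal C}^Tw=g^Tw_{\mathcal C}\le h$. □

**Lemma 1.2.** *Let $k_0=\lceil n/F_U\rceil$ and $f=\lfloor n/k_0\rfloor$. Every partition into $k_0$ parts whose sizes differ by at most one is an sc-partition, and $f\ge\max\{2,F_U/3\}$.*

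*Proof.* An sc-partition exists and has at least $k_0$ parts, so $F_L\le n/k_0\le F_U$. Moreover $k_0\le2n/F_U$, so $f\ge\lfloor F_U/2\rfloor\ge F_U/3$. □

We also use four standard tail bounds. In each of them $x>0$.

- **(T1)** If $\Sigma$ is a sum of independent variables in $[0,b]$, then $\Pr(\Sigma>2\mathbb E\Sigma+bx)\le e^{-x}$. This follows from $\mathbb Ee^{\Sigma/b}\le e^{2\mathbb E\Sigma/b}$.
- **(T2)** If $\Sigma$ is a sum of independent centered variables, each at most $b$, with total variance at most $v$, then $\Pr(\Sigma>\sqrt{2vx}+bx)\le e^{-x}$ [2, Theorem 2.10].
- **(T3)** A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by more than $x$ with probability at most $e^{-x^2/2}$ [2, Theorem 6.10].
- **(T4)** Let $M_i$ be independent centered $m\times m$ matrices of operator norm at most 1. If $\sum\mathbb EM_iM_i^T$ and $\sum\mathbb EM_i^TM_i$ have operator norm at most $v$, then $\Pr(\|\sum M_i\|_{op}\ge x)\le2m\exp(-x^2/(2v+2x/3))$ [14, Theorem 1.6].

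## 2 A point that satisfies the $t$-class and $r$-star inequalities

This section proves part 1 of Theorem 1.1. Until its last proof, we work with $\mathcal P=\mathcal P^{k\text{-way}}(n,k)$ and $F=n/k$. We assume that $D\ge C_0\ell$ for a sufficiently large constant $C_0$. In particular, $F,k\ge C_0\ell$, and
$$D\le F,\qquad D^2\le k,\qquad D^3t^2\le n^2,\qquad r\le n/D.\tag{2.1}$$

Fix disjoint sets $U$ and $U'$ of $\lfloor n/8\rfloor$ nodes each. Put $R=U\cup U'$ and $Z=V-R$, and define
$$K=\left\{w|_{E(R)}-\tfrac1k\mathbf 1:\ w\in\mathcal P\right\},\qquad \rho(y)=\inf\{s>0:y\in sK\}.$$
Call a coloring of $R$ with $k$ colors *admissible* if it uses no color more than $F$ times. Such a coloring extends to an equi-partition of $V$. Hence, for any random admissible coloring $\chi$, the vector with entries $\Pr(\chi(u)=\chi(v))-1/k$ lies in $K$.

We identify vectors on $E(R)$ with symmetric matrices with zero diagonal. A matrix whose rows and columns are indexed by disjoint sets $X,X'\subseteq R$ also defines a vector on $E(R)$, equal to zero on all other edges. A *line* is a row or a column, and $\|\cdot\|_2$ is the Euclidean norm of the entries. We call such an $X\times X'$ matrix $M$ *tame* if

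- $\|M\|_{op}\le1$,
- every entry is at least $-1/k$,
- the absolute values in each row sum to at most $F$, and
- each column has squared norm at most $1/k$.

**Lemma 2.1.** *The origin is an interior point of $K$. Moreover,*

1. *$\rho(M)\le120\ell$ if $M$ is tame;*
2. *$\rho(M)\le3$ if $M$ is a non-negative $X\times X'$ matrix with all line sums at most 1.*

*Proof.* Put $\epsilon=1/(60\ell)$ and $\theta=1-1/k$. Let $\mathcal B$ be the set of symmetric matrices on $R$ with zero diagonal, operator norm at most 1, squared column norms at most $1/k$, and entries in $[-1/k,1/k]$. This set is compact, convex and symmetric about the origin. It contains every vector with entries in $[-1/n,1/n]$.

Let $M$ be tame. Color the nodes of $R-X'$ uniformly and independently. For these nodes, let $\nu_{ui}$ be the indicator that $u$ has color $i$, and let $\xi_{ui}=\nu_{ui}-1/k$. For $v\in X'$ put
$$\nu_{vi}=\frac1k+\epsilon\sum_{u\in X}M_{uv}\xi_{ui},$$
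so that $\sum_i\nu_{vi}=1$. We now apply (T2) with $x=10\ell$ three times. All resulting bounds hold together with probability at least $1-n^{-7}$.

First, the variables $-M_{uv}\xi_{ui}$, $u\in X$, are at most $1/k$ and have total variance at most $1/k^2$. Hence $\nu_{vi}\ge(1-15\epsilon\ell)/k\ge0$ for all $v\in X'$ and all $i$.

Second, the row sums $s_u$ of $M$ satisfy $|s_u|\le F$ and $\sum s_u^2\le n$. So $\sum_us_u\xi_{ui}$ has variance at most $F$, and
$$\sum_{v\in X'}\nu_{vi}\le |X'|/k+15\epsilon\ell F=|X'|/k+F/4.$$

Third, given these bounds, color each $v\in X'$ independently according to $(\nu_{vi})_i$. The number of nodes of color $i$ in $R-X'$ exceeds its mean by at most $\sqrt{20F\ell}+10\ell\le F/4$. The same holds in $X'$ for the conditional mean. Each color is thus used at most $|R|/k+3F/4\le F$ times.

If any bound fails, use a fixed admissible coloring instead. We always have $\sum_i|\nu_{ui}|\le n$. Therefore $\Pr(\chi(u)=\chi(v))$ differs from $\mathbb E\sum_i\nu_{ui}\nu_{vi}$ by at most $(n^2+1)n^{-7}\le n^{-3}$.

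Now $\mathbb E\sum_i\xi_{ui}\xi_{u'i}$ equals $\theta$ if $u=u'$ and 0 otherwise. So the vector with entries $\mathbb E\sum_i\nu_{ui}\nu_{vi}-1/k$ is $\theta\epsilon M+\theta\epsilon^2N$, where $N$ is the off-diagonal part of $M^TM$.

We have $N\in\mathcal B$. Indeed, $N$ is the difference of two positive semidefinite matrices of norm at most 1. The bounds on its columns and entries follow from $\|M\|_{op}\le1$ and the Cauchy–Schwarz inequality. The error vector lies in $n^{-2}\mathcal B\subseteq\epsilon^2\mathcal B$, so
$$\theta\epsilon M\in K+2\epsilon^2\mathcal B.\tag{2.2}$$

Next take any $N\in\mathcal B$ and split $R$ uniformly at random into $X$ and $X'$. The $X\times X'$ submatrix of $N$ is tame, and its mean as a vector on $E(R)$ is $N/2$. Averaging (2.2) gives
$$\tfrac12\theta\epsilon\,\mathcal B\subseteq K+2\epsilon^2\mathcal B.$$
Subtracting support functions and using $\theta/2-2\epsilon\ge1/4$, we obtain $\frac\epsilon4\mathcal B\subseteq K$. So the origin is interior, and (2.2) gives $\rho(M)\le(1+8\epsilon)/(\theta\epsilon)\le120\ell$.

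A matrix as in part 2 is a convex combination of matchings, so let $M$ be a matching. Give an independent uniform color to each matched pair and each unmatched node of $R$. By (T2) this coloring is admissible with probability at least $1-n^{-7}$. Hence $\theta M\in K+n^{-2}\mathcal B$, and $\rho(M)\le3$. □

It follows that $\rho$ is finite and sublinear, and that $\rho(y)\le1$ implies $y\in K$. It is also invariant under permutations of $R$.

For a matrix $M$, let $M[S]$ be the submatrix formed by the rows and columns that belong to $S$. The next lemma supplies the objective function.

**Lemma 2.2.** *There is a bipartite graph on $U\cup U'$, with 0-1 matrix $G$, such that the following hold. Here $G^0$ is obtained by subtracting $1/F$ from every entry of $G$.*

1. *All degrees lie between $k/16$ and $k$.*
2. *$\|G^0\|_{op}\le4\sqrt{k\ell}$.*
3. *For all $X\subseteq U$ and $X'\subseteq U'$, at most $2|X||X'|/F+3\ell(|X|+|X'|)$ edges join $X$ and $X'$.*
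4. *For every $S\subseteq R$ and every partition $\mathcal C$ of $S$ into at most $t$ subsets of $U$ and at most $t$ subsets of $U'$,*
$$\|G^0[S]_{\mathcal C}\|_2^2\le2t^2/F+16\ell|S|.$$

*Proof.* Choose each edge independently with probability $1/F$. Property 1 follows from (T2), and property 2 from (T4) with $v=k$. For property 3, apply (T1) with $x=3\ell s$ to each of the at most $n^s$ sets $X\cup X'$ of size $s$.

For property 4, note that $G^0\mapsto G^0[S]_{\mathcal C}$ is an orthogonal projection of rank at most $t^2$. The norm of the image is therefore a convex 1-Lipschitz function of $G$ with mean at most $t/\sqrt F$. There are at most $n^{2s}$ pairs $(S,\mathcal C)$ with $|S|=s$. Apply (T3) with $x^2=8\ell s$ to each of them.

The total failure probability is $O(n^{-2})$. □

Put $Y=(D/k)G^0$. The main step is to show that the relevant averages of $Y$ lie in a small multiple of $K$.

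**Lemma 2.3.** *Let $\mathcal C$ be a partition of $R$ that consists of either*

- *(a) at most $t$ subsets of $U$ and at most $t$ subsets of $U'$, or*
- *(b) the sets $U-T$ and $U'-T$ and the singletons of $T$, where $|T|\le r$.*

*Then $\rho(Y_{\mathcal C})=O(\ell^{5/2})$.*

*Proof.* Call a matrix *moderate* if its operator norm is at most $4\sqrt\ell$, its entries are at least $-1/k$, and its absolute line sums are at most $2F$. By (2.1) and Lemma 2.2, $Y$ is moderate. So are its averages and all their submatrices.

Call a line *short* if its squared norm is at most $72\ell/k$. If all columns of a moderate matrix are short, division by $9\sqrt\ell$ makes it tame. If all rows are short, the same holds for its transpose, which defines the same vector on $E(R)$. In both cases
$$\rho=O(\ell^{3/2}).\tag{2.3}$$

**Claim 1:** Let $M$ be moderate, and let $S$ be a set of its row and column nodes with $\|M[S]\|_2^2\le18\ell|S|/k$. Let $S'$ consist of the nodes whose lines in $M[S]$ are not short. Then $|S'|\le|S|/2$ and $\rho(M[S]-M[S'])=O(\ell^{3/2})$.

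*Proof:* The squared norms of the lines sum to at most $36\ell|S|/k$, which bounds $|S'|$. The difference is the sum of two submatrices. One consists of the short columns of $M[S]$, and the other of the short rows restricted to the remaining columns. Apply (2.3) to both.

**Claim 2:** If $S\subseteq R$ and $|S|\le n/D$, then $\rho(Y[S])=O(\ell^{5/2})$.

*Proof:* Let $H$ consist of the $\min\{F,|S|\}$ nodes of largest degree in $G[S]$. If $\min\{|X|,|X'|\}\le F$, then by Lemma 2.2 at most $5\ell(|X|+|X'|)$ edges join $X$ and $X'$. Since $D^2\le k$, the $X\times X'$ submatrix of $Y$ then has squared norm at most $6\ell(|X|+|X'|)/k$.

The vector $Y[S]-Y[S-H]$ is the sum of two submatrices of $Y$, each with at most $F$ rows or at most $F$ columns. We may apply Claim 1 to each of them repeatedly until no node is left. This takes $O(\ell)$ rounds, so $\rho(Y[S]-Y[S-H])=O(\ell^{5/2})$.

The degrees in $G[S]$ of the nodes of $H$ sum to at most $10\ell|S|$. Hence every node of $S-H$ has degree at most $10\ell|S|/F\le10\ell k/D$. Part 2 of Lemma 2.1 gives $\rho(\frac DkG[S-H])\le30\ell$.

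The remainder $Y[S-H]-\frac DkG[S-H]$ has all entries equal to $-D/n$ and has at most $n/D$ lines. It is tame because $D\le F$. This proves the claim.

Now let $M=Y_{\mathcal C}$. In case (a), start with $S=R$. Whenever $S$ is a union of classes and $|S|>n/D$, Lemma 2.2 and (2.1) give
$$\|M[S]\|_2^2\le\frac{2D^2t^2}{kn}+\frac{16\ell|S|}{k}\le\frac{2n}{Dk}+\frac{16\ell|S|}k\le\frac{18\ell|S|}k.$$
So Claim 1 applies, and its set $S'$ is again a union of classes. After $O(\ell)$ rounds we reach a union of classes $S$ with $|S|\le n/D$. Then $M[S]$ is an average of permuted copies of $Y[S]$. Thus $\rho(M[S])\le\rho(Y[S])$, and Claim 2 completes this case.

In case (b), each of $U-T$ and $U'-T$ has at least $k$ nodes, and their lines in $M$ are identical. Each such line has squared norm at most $\|M\|_{op}^2/k$, so it is short. Splitting as in Claim 1 gives $\rho(M-M[T])=O(\ell^{3/2})$. Finally, Claim 2 applies to $M[T]=Y[T]$. □

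**Theorem 2.1.** *Suppose that $F_L=F_U=F=n/k$ and $D\ge C_0\ell$. There are $w\in[0,1/3]^E$ and $c\in\{0,1\}^E$ such that*

- *$w$ satisfies all $t$-class and $r$-star inequalities valid for $\mathcal P$,*
- *$c^Tw=\Omega(nD/\ell^{5/2})$, and*
- *$c(E(Q))\le5\ell|Q|$ for every set $Q$ of at most $3F$ nodes.*

*Proof.* Choose $\Lambda=O(\ell^{5/2})$, with $\Lambda\ge1$, that bounds $\rho(Y_{\mathcal C})$ in Lemma 2.3. Every vector on $E(R)$ has exactly one extension to $E$ that is invariant under permutations of $Z$ and satisfies $w(\delta(u))=F-1$ for all $u$. Indeed, the equations at $R$ determine the values between $R$ and $Z$, and those at $Z$ then determine the value on $E(Z)$. Let $w$ be this extension of $\frac1k\mathbf 1+Y/\Lambda$.

Take a valid $t$-class or $r$-star inequality. In the second case, regard the distinguished nodes as singleton classes and the other nodes as one class. Intersect the classes with $U$, $U'$ and $Z$ to obtain a partition $\mathcal C$ of $V$.

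By Lemma 2.3, $w_{\mathcal C}$ agrees on $E(R)$ with a point of $\mathcal P$. Average this point over the permutations of $Z$. The result and $w_{\mathcal C}$ are both invariant under these permutations, and both satisfy the degree equations. So they are equal, and $w$ satisfies the inequality by Lemma 1.1.

In particular $w\ge0$. On $E(R)$ we have $w_e\le(1+D)/k$. On the other edges the degree equations give $w_e\le F/(|Z|-1)\le2/k$. Thus $w\le1/3$.

Let $c$ be the indicator vector of the edges of $G$. There are $\Omega(nk)$ of them, and each has $w_e\ge D/(2k\Lambda)$. This gives the second assertion. The third follows from property 3 of Lemma 2.2. □

*Proof of part 1 of Theorem 1.1.* Let $F_L$ and $F_U$ now be arbitrary. Every ratio is at least 1, so we may assume that $D\ge6C_0\ell$.

Take the sc-partition of Lemma 1.2. Among its parts, choose $k\ge k_0/2$ of a common size $F\ge F_U/3$, and let $V'$ be their union. Then $|V'|\ge n/6$. The value of $D$ for the equi-partition problem on $V'$ is therefore at least one sixth of the original value, and Theorem 2.1 gives $w$ and $c$ on $V'$. Extend $c$ by zeros. Extend $w$ by ones inside the parts not chosen, and by zeros elsewhere.

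Fixing these values in a $t$-class or $r$-star inequality valid for $\mathcal P^{lu}$ leaves an inequality of the same kind that is valid for the equi-partitions of $V'$. So $w$ satisfies it.

Next consider a valid cycle inequality. If the cycle lies in $V'$, then $w(E_C)\le|V_C|/3\le|V_C|-2$. If it meets both $V'$ and $V-V'$, two of its edges have value zero. If it avoids $V'$, then $w$ agrees on it with an sc-partition. Hence $w\in\mathcal R(t,r)$.

Every part of an sc-partition has at most $3F$ nodes, so every sc-partition has weight at most $5\ell n$. On the other hand, $c^Tw=\Omega(nD/\ell^{5/2})$. □

## 3 The size, 2-partition and $r$-star inequalities

In this section and the next, $F=F_U$. Fix $c\ge0$ with $c\neq0$, and let $\mathrm{OPT}=\max\{c^Tw:w\in\mathcal P^{lu}\}$. For $x,y\in\mathbb R^V$ write $c(x,y)=\sum_{u\ne v}c_{uv}x_uy_v$, the sum being over ordered pairs. We identify sets with their indicator vectors.

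We first express the integer optimum through node prices, using LP duality and the usual method of sampling with alterations.

**Lemma 3.1.** *There is $p\in\mathbb R_+^V$ with $\Pi:=p(V)\le384\,\mathrm{OPT}$ such that, for all $x,y\in[0,1]^V$,*
$$c(x,y)\le p^Tx\left(1+\frac{\|y\|_1}F\right)+p^Ty\left(1+\frac{\|x\|_1}F\right).\tag{3.1}$$

*Proof.* Let $k_0$ and $f$ be as in Lemma 1.2. We first show that disjoint sets of size at most $f$ contain total weight at most $2\,\mathrm{OPT}$. Arrange $V$ on a circle so that each set is consecutive and in random order. Cut the circle into $k_0$ nearly equal arcs, with a uniformly random rotation. Each gap is cut with probability at most $1/f$, and two nodes of one set are on average at most $(f+1)/3$ gaps apart. So they stay together with probability at least $1/2$.

Now give weights $\lambda_Q\ge0$ to the sets of size at most $f$, with $\sum_{Q\ni u}\lambda_Q\le1$ for all $u$. Select each $Q$ independently with probability $\lambda_Q/4$, and delete the nodes that are covered more than once. Given that $Q$ is selected, each of its edges survives with probability at least $1/2$. Hence $\sum\lambda_Qc(E(Q))\le16\,\mathrm{OPT}$.

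By duality, there is $p^0\ge0$ with $p^0(V)\le16\,\mathrm{OPT}$ and $c(E(Q))\le p^0(Q)$ whenever $|Q|\le f$. For $f<|Q|\le2F$, averaging over the subsets of size $f$ gives
$$c(E(Q))\le\frac{|Q|-1}{f-1}\,p^0(Q)\le12p^0(Q).$$
With $p=24p^0$ we obtain $c(A,B)\le2c(E(A\cup B))\le p(A)+p(B)$ whenever $|A|,|B|\le F$.

Splitting arbitrary sets into as few pieces of size at most $F$ as possible gives (3.1) for 0-1 vectors. For general $x$ and $y$, take expectations over two independent random sets with means $x$ and $y$. □

The last step of the next proof uses paths of length two, as do Feige, Kortsarz and Peleg [8] for dense subgraphs.

**Theorem 3.1.**

1. *$\Gamma(\mathcal R_0)=O(\min\{F,\ n/F,\ \sqrt F+\sqrt{n/F}\})$. In particular, $\Gamma(\mathcal R_0)=O(n^{1/3})$.*
2. *$\Gamma(\mathcal R(t,r))=O(n/r)$.*

*Proof.* We begin with part 2, which follows by averaging over supports as in [6]. By (3.1), $c(E(Q))\le2p(Q)$ whenever $|Q|\le F$. So for each set $S$ of $r$ nodes, $\sum_{e\in E(S)}c_ew_e\le2p(S)$ is a valid $r$-star inequality. Averaging over $S$ gives $c^Tw\le2\frac{n-1}{r-1}\Pi$.

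For part 1, let $w\in\mathcal R_0$. Let $w_u$ be the vector $(w_{uv})_{v\in V}$ with $w_{uu}=0$, and put $q_u=p^Tw_u$. The size inequalities give $q(V)\le F\Pi$. By (3.1),
$$2c^Tw=\sum_uc(\{u\},w_u)\le2\Pi+2F\Pi,\qquad c^Tw\le c(E)\le(1+n/F)\Pi.$$
These are the first two bounds.

For the third, put $\tau=\sqrt{F/n}$ and $\theta=\sqrt F$. The edges with $w_e\le\tau$ contribute at most $\tau c(E)\le2\Pi/\tau$. Order the nodes by non-decreasing $q_u$, and let $T_s$ be the set of nodes $v$ that precede $s$ and have $w_{sv}>\tau$.

**Claim:** There is $Q_s\subseteq T_s$ with $w(s,Q_s)\le2\theta$ and $w(v,Q_s)\ge\theta w_{sv}$ for all $v\in T_s-Q_s$.

*Proof:* Let $Q_s$ maximize $\theta w(s,Q)-w(E(Q))$ over $Q\subseteq T_s$. Adding a node does not increase this value, which gives the second assertion. Neither does removing one, so $2w(E(Q_s))\le\theta\mu$, where $\mu=w(s,Q_s)$. Apply (1.1) to a random subset of $Q_s$ that contains each node independently with probability $1/\theta$. In expectation,
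$$\mu/\theta\le1+w(E(Q_s))/\theta^2\le1+\mu/(2\theta).$$
Thus $\mu\le2\theta$, which proves the claim.

In particular, $|Q_s|\le2\theta/\tau$. Put $A_u=\{s:u\in Q_s\}$. For each $v$, apply (3.1) to $\{v\}$ and the restriction of $w_v$ to $A_v$. This shows that the edges $sv$ with $v\in Q_s$ contribute at most
$$2\Pi+2\sum_sp_sw(s,Q_s)\le(2+4\theta)\Pi.$$
By the claim and (3.1), the edges $sv$ with $v\in T_s-Q_s$ contribute at most
$$\frac1\theta\sum_uc(A_u,w_u)\le\frac1\theta\sum_u\left(2p(A_u)+q_u+\frac{q_u|A_u|}F\right).\tag{3.2}$$
Here $\sum_up(A_u)=\sum_sp_s|Q_s|\le2\theta\Pi/\tau$. Our ordering of the nodes gives
$$\sum_uq_u|A_u|=\sum_sq(Q_s)\le\sum_sq_s|Q_s|\le2\theta F\Pi/\tau.$$
So (3.2) is at most $(6/\tau+F/\theta)\Pi$, and the third bound follows.

Finally, the first two bounds are $O(n^{1/3})$ for $F\le n^{1/3}$ and $F\ge n^{2/3}$ respectively, and the third is $O(n^{1/3})$ in between. □

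## 4 The merged-node inequalities

The proof of part 2 of Theorem 3.1 spends one class on each sampled node, and so gives only the ratio $O(n/t)$ with $t$ classes. We now do better by merging about $(n/t)^{1/3}$ random nodes into each class.

For a matrix $M$, let $M(I,J)$ be the sum of the entries in rows $I$ and columns $J$. We call a non-negative matrix *$(\alpha,\beta,\gamma)$-sparse* if
$$M(I,J)\le\alpha|I|+\beta|J|+\gamma|I||J|\qquad\text{for all } I,J.$$
Let $s=\lfloor(t-1)/2\rfloor$, so that $s\ge t/4$. Take pairwise disjoint, possibly empty, node sets $A_1,\dots,A_s,B_1,\dots,B_s$. Put $S=\bigcup A_i$ and $S'=\bigcup B_j$. The *merged-node inequality* is
$$\begin{aligned}
\sum_{i,j}M_{ij}\,w(A_i,B_j)\le{}&\alpha|S|+\beta|S'|+\gamma\,w(S,S')\\
&+\sqrt{\ell/t}\,\Big[\alpha\big(|S|+2w(E(S))\big)+\beta\big(|S'|+2w(E(S'))\big)\Big]\\
&+\sqrt{\ell t}\,\Big[\alpha\sum_iw(E(A_i))+\beta\sum_jw(E(B_j))\Big].
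\end{aligned}\tag{4.1}$$
It has at most $2s+1\le t$ classes.

**Lemma 4.1.** *Suppose that $\alpha\ge\beta>0$ and $\gamma>0$, and that $M$ is $(\alpha,\beta,\gamma)$-sparse with entries at most $\beta+\gamma$. Then (4.1) is valid for $\mathcal P^{lu}$.*

*Proof.* The two hypotheses on $M$ give
$$M(I,J)\le\gamma|I||J|+|I|\min\{\alpha,\beta|J|\}+|J|\min\{\beta,\beta|I|\}.\tag{4.2}$$
Consider one part $N$ of an sc-partition, and put $x_i=|N\cap A_i|$ and $y_j=|N\cap B_j|$. Write $\phi(y)=\sum_j\binom{y_j}2$. For integers $\mu,\nu\ge1$, let $I_\mu=\{i:x_i\ge\mu\}$ and $J_\nu=\{j:y_j\ge\nu\}$.

Since $\sum_\nu(\nu-1)|J_\nu|=\phi(y)$, the Cauchy–Schwarz inequality gives
$$\sum_{\nu\ge1}\min\{\alpha,\beta|J_\nu|\}\le\alpha+\sum_{\nu=2}^n\sqrt{\alpha\beta|J_\nu|}\le\alpha+\sqrt{2\ell\alpha\beta\,\phi(y)}.$$
In the same way, $\sum_\mu\min\{\beta,\beta|I_\mu|\}\le\beta+\sqrt{2\ell\alpha\beta\,\phi(x)}$. Summing (4.2) over all pairs $(I_\mu,J_\nu)$, we get
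$$x^TMy\le\alpha\|x\|_1+\beta\|y\|_1+\gamma\|x\|_1\|y\|_1+\sqrt{2\ell\alpha\beta}\left(\|x\|_1\sqrt{\phi(y)}+\|y\|_1\sqrt{\phi(x)}\right).$$
By the inequality of arithmetic and geometric means, the last term is at most
$$\sqrt{\ell/t}\,\big(\alpha\|x\|_1^2+\beta\|y\|_1^2\big)+\sqrt{\ell t}\,\big(\alpha\phi(x)+\beta\phi(y)\big).$$
Now sum over the parts $N$. The values $\|x\|_1^2$ add up to $|S|+2w(E(S))$, and the values $\phi(x)$ add up to $\sum_iw(E(A_i))$. The corresponding identities hold for $y$, and we obtain (4.1). □

Merging $a$ rows in an arbitrary way can multiply $\alpha$ by $a$. The next lemma shows that a random merging multiplies $\alpha$ and $\beta$ only by $O(\ell)$. Its sampling step is a form of Maurey's empirical method [13].

**Lemma 4.2.** *Let $M$ be an $(\alpha,\beta,\gamma)$-sparse matrix with at most $n$ rows and at most $n$ columns, where $\alpha,\beta,\gamma>0$. Suppose that its entries are at most $\eta\le2(\beta+\gamma)$ and its column sums are at most $\Delta$. Independently, give each row at most one label from $\{1,\dots,s\}$, each label with probability $\lambda\le1/s$. Let row $i$ of $\tilde M$ be the sum of the rows labeled $i$. With probability at least $1-3n^{-3}$,*

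- *$\tilde M$ is $(40\ell\alpha,\ 40\ell\beta,\ 40\ell\gamma+4\lambda\Delta)$-sparse, and*
- *its entries are at most $6\ell\eta+2\lambda\Delta$.*

*Proof.* By (T1), the second assertion fails with probability at most $n^{-4}$.

For the first, consider a set $I$ of $m\ge1$ labels, an integer $1\le b\le n$, and a sequence $v_1,\dots,v_m$ of columns. Put
$$\tau=\alpha+\gamma b+\frac{\eta b}m,\qquad f'_u=\frac bm\sum_{j=1}^mM_{uv_j}.$$
Let $A_I$ be the set of rows with a label in $I$. Since $\sum_uf'_u\le b\Delta$, (T1) gives
$$\sum_{u\in A_I}\min\{f'_u,\tau\}\le2\lambda\Delta mb+6\ell m\tau\tag{4.3}$$
except with probability $n^{-6m}$. There are at most $n^{2m+1}$ choices for each $m$. So (4.3) holds for all choices with probability at least $1-2n^{-3}$. Fix such a labeling.

Let $J$ be any set of $b$ columns, and put $f_u=M(\{u\},J)$. Sparsity, applied to the rows with $f_u>\tau$, gives $\sum_u\max\{f_u-\tau,0\}\le\beta b$.

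Draw $v_1,\dots,v_m$ uniformly and independently from $J$. Then $f'_u/\tau$ has mean $f_u/\tau$ and is a sum of independent variables $z_j\in[0,1]$. Since $\min\{\sum z_j,1\}\ge1-\prod(1-z_j)$,
$$\mathbb E\min\{f'_u,\tau\}\ge\tau\big(1-e^{-f_u/\tau}\big)\ge\tfrac12\min\{f_u,\tau\}.$$
Averaging (4.3) over the sequence therefore gives
$$\tilde M(I,J)=\sum_{u\in A_I}f_u\le\beta b+4\lambda\Delta mb+12\ell(\alpha m+\gamma mb+\eta b).$$
The assertion follows from $\eta b\le2\beta b+2\gamma mb$. □

**Theorem 4.1.** $\Gamma(\mathcal R(t,r))=O(\ell^{7/2})\left((n/t)^{2/3}+F/\sqrt t\right)$.

*Proof.* Let $w\in\mathcal R(t,r)$, and put $a=(n/t)^{1/3}$ and $\sigma=a^{-2}$. The proof has four steps.

(1) *Making the prices constant.* Round each price of Lemma 3.1 up to a number $2^j\Pi/n$ with integer $j\ge0$. This preserves (3.1), leaves $O(\ell)$ distinct prices, and gives a total of at most $3\Pi$. Split $V$ into two sides so that the edges between them carry at least half of $c^Tw$. Group the nodes of each side by price.

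Consider two groups $X$ and $X'$ from opposite sides, with prices $\alpha\ge\beta$, and put $\Pi_0=\alpha|X|+\beta|X'|$. The values $\Pi_0$ of all such pairs sum to $O(\ell)\Pi$. So it suffices to show that the edges between $X$ and $X'$ contribute
$$O(\ell^{5/2})\,(a^2+F/\sqrt t)\,\Pi_0.\tag{4.4}$$
Let $M$ be the $X\times X'$ matrix of the weights $c$. By (3.1), it is $(\alpha,\beta,\gamma)$-sparse with $\gamma=(\alpha+\beta)/F$. Note that $\alpha,\beta\le\gamma n$.

(2) *Removing large lines and entries.* Let $J$ be the set of columns with sum above $4\gamma n$. Then
$$M(X,J)\le\alpha|X|+2\gamma n|J|\le\alpha|X|+\tfrac12M(X,J),$$
so these columns have total weight at most $2\alpha|X|$. In the same way, the rows with sum above $4\gamma n$ have total weight at most $2\beta|X'|$. Likewise, within one row, the entries above $2(\beta+\gamma)$ sum to at most $2\alpha$.

Replace all these lines and entries by zeros, and call the result $M$ again. Since $w\le1$, this loses at most $4\Pi_0$. It remains to bound $z=\sum M_{uv}w_{uv}$.

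(3) *Merging.* Label the nodes of $X$, and then those of $X'$, as in Lemma 4.2 with $\lambda=\sigma/s$. Note that $\lambda n\le4a$. Let $A_i\subseteq X$ and $B_j\subseteq X'$ be the label classes. The statements of this step hold together with probability at least $1-7n^{-3}$.

By Lemma 4.2, merging the rows gives a $(40\ell\alpha,40\ell\beta,\gamma_1)$-sparse matrix $M_1$ with $\gamma_1=(40\ell+64a)\gamma$. Its entries are at most
$$\eta_1=12\ell(\beta+\gamma)+32a\gamma\le2(40\ell\alpha+\gamma_1).$$
By (T1), $|A_i|\le8a+6\ell$ for all $i$. So the row sums of $M_1$ are at most $4\gamma n(8a+6\ell)$.

We may therefore apply Lemma 4.2 to the transpose of $M_1$. Let $M_2$ be the matrix with entries $M(A_i,B_j)$. For a fixed $\kappa=O(\ell^2)$, the lemma shows that $M_2/\kappa$ is $(\alpha,\beta,a^2\gamma)$-sparse with entries at most $\beta+a^2\gamma$. By Lemma 4.1, $w$ satisfies (4.1) for this matrix, with $a^2\gamma$ in place of $\gamma$.

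(4) *Averaging.* Let $\Phi\ge0$ be the right-hand side of that inequality, which is defined for every labeling. Put
$$z'=\sum_{u\in S,\,v\in S'}M_{uv}w_{uv}.$$
Then $z'\le z$ and $\mathbb Ez'=\sigma^2z$. When step (3) succeeds,
$$z'\le\sum_{i,j}M(A_i,B_j)\,w(A_i,B_j)\le\kappa\Phi.$$
Since $7n^{-3}\le\sigma^2/2$, it follows that $\sigma^2z\le2\kappa\,\mathbb E\Phi$.

Two given nodes are both labeled with probability $\sigma^2$. Two nodes of one group get the same label with probability $\sigma^2/s$. The size inequalities give $\gamma\,w(X,X')\le\Pi_0$, $2w(E(X))\le F|X|$ and $2w(E(X'))\le F|X'|$. Hence
$$\mathbb E\Phi\le\Pi_0\left(\sigma+a^2\sigma^2+\sqrt{\ell/t}\,(\sigma+\sigma^2F)+\sqrt{\ell t}\,\frac{\sigma^2F}{2s}\right).$$
As $1/\sigma=a^2$ and $s\ge t/4$, we obtain $z\le6\kappa\sqrt\ell\,(a^2+F/\sqrt t)\,\Pi_0$. This proves (4.4). □

*Proof of part 2 of Theorem 1.1.* If $F\le\sqrt n$, then $\sqrt F\le\sqrt{n/F}$ and $F/\sqrt t\le(n/t)^{2/3}$. Since $\mathcal R(t,r)\subseteq\mathcal R_0$, Theorems 3.1 and 4.1 bound the ratio by $O(\ell^{7/2})$ times each of the four terms in $D$. □
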